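\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,tcolorbox}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\result}[2]{\begin{tcolorbox}[colback=gray!20,colframe=gray!20,arc=0pt]\textbf{Theorem~\ref{#1}} (informal). \emph{#2}\end{tcolorbox}}

\title{Small Supports in Blotto Games: A Threshold at Probability One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Colonel Blotto} game, two players spread troops over weighted battlefields, and each battlefield goes to the larger force. Behnezhad, Blum, Derakhshan, Hajiaghayi, Papadimitriou and Seddighin showed how to approximate the best strategy that mixes a constant number of allocations and must reach a target payoff with probability $p$. We ask how many allocations such a strategy needs.

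Consider the continuous game with a fixed ratio of budgets and sufficiently small battlefields. Let the target lie below the optimal expected payoff by a small fraction $\delta$ of the total weight. For $p>1/2$ bounded away from $1/2$, we prove that $\Theta\big(1/((1-p)\delta^2)\big)$ allocations are necessary and sufficient. For equal budgets and $p\to1$ we find the exact constant. Outside a discrete set of values of $\delta$, the answer is $(s(\delta)+o(1))/(1-p)$ for an explicit integer $s(\delta)\sim\pi/(8\delta^2)$.

The probability $1/2$ is a true threshold. For equal weights and budgets, $O(\delta^{-3/2}\sqrt{\log(1/\delta)})$ allocations suffice for every fixed $p<1/2$. Finally, for equal budgets and any weights without a large battlefield, we determine up to a constant factor the support needed to have a positive probability of success.
\end{abstract}

\section{Introduction}
Borel's \emph{Colonel Blotto} game \cite{borel} is a standard model of competition on many fronts. Two players commit their troops to battlefields at the same time, and each collects the weights of the battlefields that he carries. In an election the battlefields are states, and a candidate cares about reaching a given number of electoral votes. Following \cite{soda}, a mixed strategy is \emph{$(u,p)$-maximin} if it collects at least $u$ with probability at least $p$, whatever the opponent does.

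A campaign can prepare only a few plans. With this motivation, Behnezhad \textit{et al.}~\cite{source} studied \emph{$c$-strategies}, which mix at most $c$ allocations. Suppose that $c$ is constant and that a $(u,p)$-maximin $c$-strategy exists. Their algorithms then find a $((1-\epsilon)u,p)$-maximin $c$-strategy in polynomial time, under a mild condition on the budgets in the continuous case. They obtain similar schemes for the expected payoff.

The benchmark in these results is the best $c$-strategy. One would like to replace it by the best unrestricted strategy, and we determine what this costs. No $c$ independent of $\epsilon$ will do. Already with equal budgets and many equal battlefields, the support must have size $\Omega(1/\epsilon^2)$, even if we settle for probability $0.51$ where $0.99$ is possible. On the same instances $O(1/\epsilon)$ allocations suffice for the expected payoff, and $\tilde O(\epsilon^{-3/2})$ suffice for probability $0.49$. So the two objectives of \cite{source} differ quadratically in the support that they need, and the quadratic cost begins at even odds.

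Earlier work mostly gives upper bounds. In any zero-sum game with bounded payoffs, sampling yields near-optimal strategies whose support is logarithmic in the number of responses \cite{althofer,ly}. This is tight for random games \cite{fns}. For the expected payoff in Blotto games, Bichler and Ghosh show that $O(1/\epsilon^2)$ sampled allocations give additive error $\epsilon$ \cite{bg1}, and they give an additive FPTAS for the continuous game \cite{bg2}.

The work closest to ours is that of Charikar, Ramakrishnan and Wang \cite{crw}; see also \cite{bct}. They show that every ranked election has a set of $(1+o(1))\pi/(8\delta^2)$ candidates such that no rival is preferred to each of them by more than a $1/2+\delta$ fraction of the voters. Our upper bound for $p>1/2$ applies their argument to all small subsets of the support at once. Our main contribution is the matching lower bounds. Lower bounds for dominating sets are known for specially constructed elections \cite{abkkw,aiyi,crw}. Here the game is given, and the bound must hold against every choice of allocations and probabilities.

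\section{Preliminaries}
\paragraph{The game.} There are $k$ battlefields with weights $w_1\ge\dots\ge w_k>0$ that sum to $1$. We put $\sigma=(\sum_iw_i^2)^{1/2}$, so $\sigma=1/\sqrt k$ for equal weights. Players 1 and 2 have divisible budgets $n,m>0$, scaled so that $\max\{n,m\}=1/2$.

A player who sends $w_ix_i$ troops to battlefield $i$ is said to \emph{bid} $x_i$ there. An \emph{allocation} of player 1 is a vector $x\ge0$ with $\sum_iw_ix_i\le n$. A \emph{response} of player 2 is a vector $y\ge0$ with $\sum_iw_iy_i\le m$. As in \cite{source}, ties go to player 2:
\[
u_1(x,y)=\sum_iw_i\one[x_i>y_i],\qquad u_2(x,y)=1-u_1(x,y).
\]
Our upper bounds are for this continuous game. Our lower bounds also hold for indivisible troops, since player 2 can then round his troop counts down at no loss.

\paragraph{The objective.} Let $c^*(u,p)$ be the least $c$ for which player 1 has a $(u,p)$-maximin $c$-strategy, and let $c^*(u,0^+)=\min_{p>0}c^*(u,p)$. We measure targets from
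\[
v=2n(1-m).
\]
This is the optimal expected payoff when the battlefields are small \cite{roberson,bg2}. It equals $1/2$ for equal budgets.

\paragraph{Empirical distributions.} Let $\hat F$ be the empirical distribution function of $s$ independent uniform points of $[0,1]$. The DKW inequality \cite{massart} states that $\Pr[\sup_z|\hat F(z)-z|>a]\le2e^{-2sa^2}$. Define
\[
d_s=\E\sup_{z\in[0,1]}\big(\hat F(z)-z\big).
\]
This nonincreasing sequence is known explicitly \cite{bp}:
\[
d_s=\frac1{2s}\sum_{j=1}^s\frac{s!}{(s-j)!\,s^j}\sim\sqrt{\frac{\pi}{8s}},\qquad d_1=\tfrac12,\quad d_2=\tfrac38,\quad d_3=\tfrac{17}{54},\quad d_4=\tfrac{71}{256}.
\]
For samples from any distribution function $F$, the quantile transform gives $\E\sup(\hat F-F)\le d_s$.

For a class $\mathcal F$ of functions, i.i.d.\ samples $x^1,\dots,x^N$ and independent uniform signs $\varepsilon_j$, let $\mathcal R(\mathcal F)=\E\sup_{f}\frac1N\sum_j\varepsilon_jf(x^j)$. We use two standard facts \cite{lt}. First, $\E\sup_f(\E f-\frac1N\sum_jf(x^j))\le2\mathcal R(\mathcal F)$. Second, composing with a $\lambda$-Lipschitz function multiplies $\mathcal R$ by at most $\lambda$. Sorting the samples on each battlefield and applying Doob's maximal inequality shows, for every $J\subseteq[k]$, that
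\begin{equation}\label{eq:rad}
\mathcal R\Big(\Big\{x\mapsto\sum_{i\in J}w_i\one[x_i>y_i]\ :\ y\ge0\Big\}\Big)\le\frac2{\sqrt N}\sum_{i\in J}w_i .
\end{equation}

\paragraph{Rounding a random response.} A \emph{random response} is a random vector $Y\ge0$ whose \emph{cost} $\E\sum_iw_iY_i$ is at most $m$. We convert it into a response by the halving method of Lov\'asz, Spencer and Vesztergombi \cite{lsv}.

\begin{lemma}\label{lem:round}
Fix allocations $x^1,\dots,x^c$, a nonempty set $J\subseteq[k]$ and bounded random bids $(Y_i)_{i\in J}$. For deterministic bids $(y_i)_{i\in J}$ put
\[
e_j=\sum_{i\in J}w_i\big(\one[y_i\ge x_i^j]-\Pr[Y_i\ge x_i^j]\big).
\]
Either one of the following can be achieved with $\sum_{i\in J}w_iy_i\le\E\sum_{i\in J}w_iY_i$.
\begin{enumerate}
\item[(i)] $\sum_j\rho_je_j^2\le4\sum_{i\in J}w_i^2$, for a given distribution $\rho$ on $[c]$.
\item[(ii)] $\max_j|e_j|\le K_0\sqrt c\,\max_{i\in J}w_i$, where $K_0$ is an absolute constant.
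\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ be a seminorm on $\mathbb R^c$. Suppose that any vectors $a_i\in[-w_i,w_i]^c$, $i\in J$, have a signed sum of seminorm at most $\Delta$. For $\|e\|^2=\sum_j\rho_je_j^2$, random signs give $\Delta^2=\sum_{i\in J}w_i^2$. For the maximum norm we use Spencer's theorem \cite{spencer,lsv}: any finite family of vectors in $[-1,1]^c$ has a signed sum of maximum norm $O(\sqrt c)$. It therefore suffices to achieve $\|e\|\le2\Delta$.

Write $Y_i$ as a nondecreasing function of a uniform variable, and round that variable down to a multiple of $2^{-t}$. The cost does not increase, and each probability changes by at most $2^{-t}$. For large $t$ this error has seminorm at most $\Delta$. Each bid is now uniform on a sorted list of length $2^t$.

While the lists have length $2^l>1$, keep either the odd or the even positions of each list. For battlefield $i$, the two choices change the vector of expected payoffs by $\pm2^{-l}a_i$ for some $a_i\in[-w_i,w_i]^c$. They also change the cost by opposite amounts. Choose signs for which the total change has seminorm at most $2^{-l}\Delta$, and reverse all of them if the cost went up. These errors sum to less than $\Delta$.
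\end{proof}

\section{Our Results \& Techniques}
Throughout, the target is $v-\delta$. When $\sigma\ll\delta$, an unrestricted strategy reaches it with probability close to $1$, so the only obstacle is the size of the support.

\paragraph{Above one half.} Our first result is tight in both $\delta$ and $1-p$.

\result{thm:above}{Fix the ratio of the budgets, and let $p>1/2$ be bounded away from $1/2$. If $\delta$ is small and $\sigma$ is sufficiently small in terms of $\delta$ and $p$, then $c^*(v-\delta,p)=\Theta\big(1/((1-p)\delta^2)\big)$.}

A lower bound cannot come from reducing the expected payoff, because a $c$-strategy can keep that within $O(1/c)$ of $v$. Player 2 instead creates dispersion. He perturbs his equilibrium bids so that most of the $c$ payoffs move by $\Omega(1/\sqrt c)$, in directions that he does not control. Either this perturbation or its negative then defeats almost half of the probability mass. For fixed loss in probability, no Blotto instance has a worse dependence on $\delta$ (Observation~\ref{obs:all}).

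\paragraph{Close to one.} For equal budgets the constant can be found exactly.

\result{thm:exact}{Let the budgets be equal and fix $\delta$ with $d_{s+1}<\delta<d_s$. If $p\to1$ and $\sigma^2\log\frac1{1-p}\to0$, then $c^*(1/2-\delta,p)=(s+o(1))/(1-p)$.}

For example, suppose that player 1 wants $15\%$ of the weight, so that $d_3<\delta<d_2$. With enough battlefields, his best $c$-strategy fails with probability $(2+o(1))/c$. As $\delta\to0$, the integer $s$ is asymptotic to $\pi/(8\delta^2)$. For the lower bound we use Ramsey's theorem to find $s$ allocations that look like conditionally independent samples. On each battlefield player 2 copies one of their $s$ bids, by a rule that has no extra cost on average.

\paragraph{Below one half.} The choice between two signs limits the first argument to $p>1/2$. This limit belongs to the game.

\result{thm:below}{Let the weights be equal, let $n\ge m$, and fix $p<1/2$. If $k\delta^2$ is at least a large constant, then $c^*(v-\delta,p)=O(\delta^{-3/2}\sqrt{\log(1/\delta)})$.}

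Player 1 accepts a widely dispersed payoff and keeps it nearly symmetric. He does so by moving large groups of battlefields together, which confines the opponent to a space of small dimension. We do not claim that $3/2$ is the best exponent. For equal budgets and fixed $0<p<1/2$, our results place it between $1$ and $3/2$.

\paragraph{Positive probability.} At the other end of the range we can treat general weights and every small $\delta$, including $\delta=0$. Put
\[
D_c=(w_1^2+\dots+w_c^2)^{1/2},\qquad \kappa=\min\{c: cD_c\ge1\}.
\]
Since $kD_k\ge\sqrt k$, we have $\kappa\le k$.

\result{thm:positive}{If the budgets are equal and $w_1$ is below an absolute constant, then $c^*(1/2-\delta,0^+)=\Theta(\min\{1/\delta,\kappa\})$ for $0\le\delta\le1/4$.}

In particular, a strategy with $o(\kappa)$ allocations loses the election with certainty to a best response.

\subsection{Paper Outline}
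Sections~\ref{sec:above} and~\ref{sec:exact} treat $p>1/2$ and $p\to1$. Section~\ref{sec:below} gives the construction for $p<1/2$, and Section~\ref{sec:positive} treats positive probability. Logarithms are natural.

\section{Probabilities Above One Half}\label{sec:above}
\begin{theorem}\label{thm:above}
There is an absolute constant $C$, and for every $\eta\in(0,1/2)$ and every ratio $n/m$ there is $\alpha>0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $1/2+\eta\le p<1$ and $\sigma\le\delta\le\alpha$, then $c^*(v-\delta,p)\ge\alpha/((1-p)\delta^2)$.
\item[(b)] If $p,\delta\in(0,1)$ and $\sigma^2\log\frac2{1-p}\le\delta^2/C$, then $c^*(v-\delta,p)\le C/((1-p)\delta^2)$.
\end{enumerate}
\end{theorem}

\subsection{The Lower Bound}
Write $\langle f,g\rangle=\sum_iw_if_ig_i$. We need one bounded vector that correlates with most of $c$ given vectors. Truncating a random sum is a classical approach to such problems for orthogonal systems \cite{dkk}. Our vectors are arbitrary, and we control the truncation error with the Gaussian Poincar\'e inequality.

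\begin{lemma}\label{lem:anti}
For all $\beta,\eta\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Take at most $c$ vectors $M_j\in[-1,1]^k$ with $\langle M_j,M_j\rangle\ge\beta$, and give them masses of total at most $1$. Then there is $f\in[-1,1]^k$ for which the indices with $|\langle f,M_j\rangle|<\gamma/\sqrt c$ have mass at most $\eta$.
\end{lemma}
\begin{proof}
Let $(b_l)$ be an orthonormal basis of the span of the $M_j$. Let $G=c^{-1/2}\sum_lg_lb_l$, where the $g_l$ are independent standard Gaussians. Then $\E\langle G,G\rangle\le1$, and $\langle G,M_j\rangle$ is a centered Gaussian of variance at least $\beta/c$. For $t=\eta\sqrt\beta/4$ it follows that
\[
\Pr\big[|\langle G,M_j\rangle|<2t/\sqrt c\big]\le\eta/2 .
\]
Let $T=\sqrt{2/\eta}/t$, and obtain $\bar G$ by clipping each coordinate of $G$ to $[-T,T]$. The error $R_j=\langle G-\bar G,M_j\rangle$ is an odd Lipschitz function of $(g_l)$, so its mean is zero. Its $l$th partial derivative is $c^{-1/2}\langle b_l,\one[|G|>T]M_j\rangle$, where the product is coordinatewise. The inequalities of Poincar\'e and Bessel give
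\[
\E R_j^2\le\E|\nabla R_j|^2\le\frac1c\,\E\sum_iw_i\one[|G_i|>T]\le\frac1{cT^2}.
\]
Hence $\Pr[|R_j|>t/\sqrt c]\le\eta/2$. Put $f=\bar G/T$ and $\gamma=t/T$. Each index fails with probability at most $\eta$, so for some outcome the failing mass is at most $\eta$.
\end{proof}

\paragraph{The response in a nutshell.} Player 2 adds a cosine wave to the uniform density of his bids, with amplitudes given by Lemma~\ref{lem:anti}. The wave has little effect on bids near $0$, near $1/2$, or near and above $1$. Allocations made up of such bids are beaten by a fixed three-point distribution, which he mixes in with small probability.

\begin{lemma}\label{lem:half}
For every $\eta\in(0,1/2)$ and every ratio $n/m$ there is $\alpha_0>0$ with the following property. If $\sigma\le\alpha_0/\sqrt c$, then every $c$-strategy has a response against which $u_1<v-\alpha_0/\sqrt c$ with probability at least $1/2-\eta$.
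\end{lemma}
\begin{proof}
Let the strategy play $x^j$ with probability $\rho_j$. Assume first that $n\le m=1/2$, so that $v=n$. Put
\[
M_j(i)=\sin\big(2\pi\min\{x^j_i,1\}\big),\qquad I=(0.05,0.42)\cup(0.55,0.735).
\]
Call $j$ \emph{regular} if the battlefields with $x_i^j\in I$ have weight at least $n/50$. Since $|\sin2\pi z|\ge0.3$ on $I$, a regular $j$ has $\langle M_j,M_j\rangle\ge n/600$. Apply Lemma~\ref{lem:anti} to the regular indices to obtain $f$ and $\gamma$.

Let $Y_i^\pm$ have density $1\mp f_i\cos2\pi z$ on $[0,1]$. Its mean is $1/2$, and
\[
\Pr[Y_i^\pm\ge x_i^j]=(1-x_i^j)^+\pm\frac{f_iM_j(i)}{2\pi},\qquad\text{so}\qquad \E u_2(x^j,Y^\pm)\ge1-n\pm\frac{\langle f,M_j\rangle}{2\pi}.
\]
Let $Y_i^\circ$ equal $0.05$, $0.55$ and $1.05$ with probabilities $0.4$, $0.3$ and $0.3$. Its mean is also $1/2$, and $\Pr[Y_i^\circ\ge z]\ge1-z/1.05$ for every $z\ge0$ outside $I$. Thus every irregular $j$ has
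\[
\E u_2(x^j,Y^\circ)\ge1-\frac n{1.05}-\frac n{50}\ge1-n+\frac n{40}.
\]

Let $\theta=\gamma/(4\pi\sqrt c)\le1/4$. Consider the two random responses that use $Y^\circ$ with probability $\theta$ and $Y^\pm$ otherwise.
\begin{itemize}
\item If $\pm\langle f,M_j\rangle\ge\gamma/\sqrt c$, player 2 expects at least $(1-\theta)(1-n+2\theta)\ge1-n+\theta/2$ against $x^j$.
\item If $j$ is irregular and $\pm\langle f,M_j\rangle\ge0$, he expects at least $1-n+\theta n/40$.
\end{itemize}
Outside a set of mass $\eta$, every index falls under one of these cases for one of the two signs. So some random response expects at least $1-v+\tau$ against a set of mass at least $(1-\eta)/2$. Here $\tau=\alpha_1/\sqrt c$, and $\alpha_1>0$ depends only on $\eta$ and $n/m$.

The same conclusion holds when $m<n=1/2$. Player 2 uses the random response for equal budgets with probability $2m$, and bids zero otherwise. Since $1-v=m$, this only multiplies $\alpha_1$ by $2m$.

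Now apply Lemma~\ref{lem:round}(i) with $J=[k]$. The indices with $|e_j|\ge\tau/2$ have mass at most $16\sigma^2/\tau^2$. For $\alpha_0=\alpha_1\sqrt{\eta/32}$ this mass is at most $\eta/2$, and $\tau/2\ge\alpha_0/\sqrt c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}(a)]
Take $\alpha_0$ from Lemma~\ref{lem:half} for $\eta/2$, and suppose that $\sigma\le\delta\le\alpha_0$. Let $s=\lfloor\alpha_0^2/\delta^2\rfloor\ge\alpha_0^2/(2\delta^2)$. By the lemma, every $s$-strategy can be made to miss $v-\delta$ with probability at least $(1-\eta)/2$. This exceeds both $1-p$ and $1/4$.

A $(v-\delta,p)$-maximin strategy therefore has support size $c>s$. Its $s$ most likely allocations have mass at least $s/c$. Applying the lemma to the conditional distribution on them gives $1-p\ge s/(4c)$. Take $\alpha=\min\{\alpha_0,\alpha_0^2/8\}$.
\end{proof}

\subsection{The Upper Bound}
\begin{lemma}\label{lem:sample}
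Let $c\ge t\ge1$ and $\epsilon>0$ satisfy $\sigma^2\log(2ec/t)\le\epsilon^2/8$. There is a list of $c$ allocations such that, against any response, at most $t-1$ of them earn less than $v-d_t-\epsilon$.
\end{lemma}
\begin{proof}
Let $a=(2n-\epsilon/2)^+$. Let $F$ be the distribution function of a bid that is uniform on $[0,1]$ with probability $a$ and zero otherwise. By Chebyshev's inequality, a vector of $k$ independent such bids exceeds the budget with probability at most $4\sigma^2/\epsilon^2\le1/2$. Draw $c$ independent vectors, each conditioned on meeting the budget.

For a set $S$ of $t$ of them, let $\hat F_i$ be the empirical distribution function on battlefield $i$, and put $\Phi(S)=\sum_iw_i\sup(\hat F_i-F)$. Without the conditioning, $\E\Phi(S)\le d_t$. One bid on battlefield $i$ changes $\Phi(S)$ by at most $w_i/t$. The conditioning multiplies probabilities by at most $2^t$, so McDiarmid's inequality gives
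\[
\Pr[\Phi(S)>d_t+\epsilon/2]\le2^t\exp\big(-t\epsilon^2/(2\sigma^2)\big).
\]
There are at most $(ec/t)^t$ sets $S$, so for some outcome all of them have $\Phi(S)\le d_t+\epsilon/2$. Against any $y$, the average payoff over any $S$ is then at least
\[
\sum_iw_i(1-F(y_i))-\Phi(S)\ge a(1-m)-d_t-\epsilon/2\ge v-d_t-\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}(b)]
Choose $t=O(\delta^{-2})$ with $d_t\le\delta/2$. Apply Lemma~\ref{lem:sample} with $\epsilon=\delta/2$ and $c=\lceil t/(1-p)\rceil$, and play the list uniformly.
\end{proof}

The standard margin argument from learning theory \cite{kp} shows that the exponent $2$ is the worst possible.

\begin{observation}\label{obs:all}
In any instance with a $(u,p)$-maximin strategy, $c^*(u-\delta,p-\eta)\le\lceil16/(\delta\eta)^2\rceil$ for all $\delta,\eta>0$.
\end{observation}
\begin{proof}
Let $\phi$ be $0$ below $u-\delta$, $1$ above $u$, and linear in between. Sample $c$ allocations from the strategy. By \eqref{eq:rad} and the two facts before it, for some sample the average of $\phi(u_1(x^j,y))$ is at least $p-4/(\delta\sqrt c)$ for every response $y$.
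\end{proof}

\section{Probabilities Close to One}\label{sec:exact}
\begin{theorem}\label{thm:exact}
Fix an integer $s\ge1$ and $\delta$ with $d_{s+1}<\delta<d_s$. Along any sequence of instances and probabilities with $n=m$, $p\to1$ and $\sigma^2\log\frac1{1-p}\to0$, we have
\[
(1-p)\,c^*(1/2-\delta,p)\to s .
\]
\end{theorem}

The lower bound has two ingredients. The first is a standard use of Ramsey's theorem, as in the theory of spreading models \cite{bs}.

\begin{lemma}\label{lem:ramsey}
For every finite set $A$, integer $s$ and $\epsilon>0$ there is $R$ with the following property. Among any $R$ jointly distributed $A$-valued random variables, there are $s$ whose joint law is within total variation distance $\epsilon$ of a mixture of i.i.d.\ laws.
\end{lemma}
\begin{proof}
Suppose that there are arbitrarily long counterexamples. Color tuples of variables by their approximate joint laws. By Ramsey's theorem, for every $\ell$ there is a counterexample of length $\ell$ in which any two increasing tuples of the same length have laws within $1/\ell$.

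Pass to a subsequence along which all finite-dimensional laws converge. The limit is an infinite sequence that has the same law as each of its infinite subsequences. By the theorem of Ryll-Nardzewski \cite{rn}, every such sequence is a mixture of i.i.d.\ sequences. Looking at the first $s$ variables gives a contradiction.
\end{proof}

The second ingredient rests on the fact that the point maximizing $\hat F(z)-z$ is uniformly distributed. This is due to Birnbaum and Pyke \cite{bp}, and the rotation argument below goes back to Kuiper \cite{kuiper}.

\begin{lemma}\label{lem:copy}
Let $(X_1,\dots,X_s)$ have a mixture of i.i.d.\ laws on a finite set of reals. There is a jointly distributed $Y\in\{X_1,\dots,X_s\}$ with $\E Y=\E X_1$ and $\Pr[Y\ge X_j]\ge1/2+d_s$ for every $j$.
\end{lemma}
\begin{proof}
Write $X_j=Q(U_j)$, where $Q$ is a random quantile function and the $U_j$ are i.i.d.\ uniform and independent of $Q$. Let $\hat F$ be the empirical distribution function of the $U_j$. Let $J$ be the almost surely unique index that maximizes $\hat F(U_j)-U_j$, and put $Y=X_J$. We have
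\[
\sum_l\big((U_j-U_l)\bmod1\big)=s-\sum_lU_l-s\big(\hat F(U_j)-U_j\big).
\]
So $J$ minimizes the left side, and does not change when all points are rotated by the same amount modulo $1$. Hence $U_J$ is uniform, which gives $\E Y=\E X_1$. By symmetry among the indices,
\[
\Pr[Y\ge X_j]\ge\Pr[U_J\ge U_j]=\E\hat F(U_J)=\E U_J+d_s=1/2+d_s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, apply Lemma~\ref{lem:sample} with $t=s+1$, $\epsilon=\delta-d_{s+1}$ and $c=\lceil s/(1-p)\rceil$.

For the lower bound, fix an integer $N>16/(d_s-\delta)$. Take $R$ from Lemma~\ref{lem:ramsey} for $A=\{0,1/N,2/N,\dots,N\}$ and $\epsilon=N^{-2}$. We claim that, once $\sigma$ is small enough, any $R$ allocations include $s$ that a single response holds below $1/2-\delta$.

Replace all bids above $N$ by zero, and round the others up to multiples of $1/N$. Each modified allocation costs at most $1/2+1/N$. It bids at least as much as the original outside a set of weight at most $1/N$. View the modified allocations as random variables, by drawing battlefield $i$ with probability $w_i$. Lemma~\ref{lem:ramsey} selects $s$ of them whose law is within $N^{-2}$ of that of a tuple $(X_1,\dots,X_s)$ as in Lemma~\ref{lem:copy}.

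On each battlefield, player 2 draws his bid from the conditional law of $Y$ given that $(X_1,\dots,X_s)$ equals the $s$ modified bids there. He bids zero if that event has probability zero. All bids lie in $[0,N]$, so his cost is at most
\[
\E Y+1/N=\E X_1+1/N\le1/2+3/N .
\]
Against each of the $s$ original allocations he expects at least $1/2+d_s-2/N$. Withdrawing all bids with probability $6/N$ brings the cost to at most $1/2$ and leaves him at least $1/2+d_s-8/N$. Lemma~\ref{lem:round}(i), with uniform $\rho$, gives a response that loses at most a further $2\sigma\sqrt s$ against each. Since $\sigma\to0$, the claim follows.

Now let a $(1/2-\delta,p)$-maximin strategy have probabilities $\rho_1\ge\dots\ge\rho_c$. Player 2 can copy the most likely allocation, so $\rho_1\le1-p$. For $p$ close to $1$ this gives $c\ge R$ and $\rho_R\ge(1-R(1-p))/c$. The claim, applied to the $R$ most likely allocations, yields $1-p\ge s\rho_R\ge(s-o(1))/c$.
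\end{proof}

\section{Probabilities Below One Half}\label{sec:below}
\begin{theorem}\label{thm:below}
For every $\eta\in(0,1/2)$ there is $C$ such that the following holds. If the weights are equal, $n\ge m$, $0<\delta\le1/4$ and $k\ge C/\delta^2$, then
\[
c^*(v-\delta,\,1/2-\eta)\le C\,\delta^{-3/2}\sqrt{\log(1/\delta)} .
\]
\end{theorem}

\paragraph{The construction in a nutshell.} Each bid has a coarse part, which is shared by a group of battlefields, and a small random part. About $1/\delta$ groups are enough to make the payoff nearly symmetric. More coarse levels give the opponent more dimensions to exploit, while fewer make the random parts matter more. We balance the two effects.

\begin{proof}
Here $n=1/2$ and $v=1-m$. Put
\[
\ell=\Big\lceil\frac{24}{\eta\delta}\Big\rceil,\qquad r=\Big\lceil\sqrt{\log(1/\delta)/\delta}\,\Big\rceil,\qquad c=\lceil Kr/\delta\rceil,
\]
where $K$ is large in terms of $\eta$. Take $C$ large enough that $c\le k$ and $2\ell/k\le\delta/4$. Form $\ell$ groups, each made of $\lfloor k/(2\ell)\rfloor$ pairs of battlefields. Player 1 bids zero on the remaining battlefields, whose weight is at most $\delta/4$.

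A \emph{label vector} is an element $t\in\{0,\dots,r-1\}^\ell$. To turn it into an allocation, draw an independent uniform $V_P\in(0,1)$ for each pair $P$. If $P$ is in group $a$, bid $(t_a+V_P)/r$ and $1-(t_a+V_P)/r$ on its two battlefields. This respects the budget.

\paragraph{Step 1: A random label vector.} Let $F_y(t)$ be the expected payoff against $y$, given $t$. It has the form $\sum_af_a(t_a)$ with $0\le f_a\le1/\ell$. For uniform $t$, each bid in a pair is uniform on $[0,1]$, so $\E F_y\ge v-\delta/4$. We claim that
\begin{equation}\label{eq:median}
\Pr_t[F_y(t)\ge v-\delta/2]\ge1/2-\eta/3 .
\end{equation}
If the standard deviation of $F_y$ is at most $\delta/8$, this follows from Chebyshev's inequality. Otherwise the Berry--Esseen theorem gives $\Pr[F_y\ge\E F_y]\ge1/2-8/(\ell\delta)$.

\paragraph{Step 2: Choosing $c$ label vectors.} Encode $t$ by the $\ell r$ indicators $\one[t_a=l]$. The events in \eqref{eq:median} are then halfspaces, so they form a class of VC dimension at most $\ell r+1$. For a class of VC dimension $d$, with probability $3/4$ a sample of size at least a large constant times $d/\eta^2$ estimates all probabilities within $\eta/3$ \cite{lls}.

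Draw $t^1,\dots,t^c$ independently. By the Chernoff bound, except with probability $\ell re^{-c/(3r)}\le1/4$, every \emph{cell} $\{j:t^j_a=l\}$ has size at most $b=2c/r$. Fix an outcome with both properties. For every response $y$, at least $(1/2-2\eta/3)c$ indices now satisfy $F_y(t^j)\ge v-\delta/2$.

\paragraph{Step 3: The random parts.} Turn each $t^j$ into an allocation $x^j$, using independent variables $V_P^j$. For $S\subseteq[c]$ and a pair $P$ in group $a$, let
\[
Z_P(S)=\max_l\ \sup_{z\in[0,1]}\Big|\sum_{j\in S:\ t^j_a=l}\big(\one[V_P^j\le z]-z\big)\Big| .
\]
Given a bid of player 2, the winner of that battlefield is determined by the label in all cells but one. Hence for every $y$,
\begin{equation}\label{eq:resid}
\sum_{j\in S}\big(F_y(t^j)-u_1(x^j,y)\big)\le\frac2k\sum_PZ_P(S).
\end{equation}
By the DKW inequality, the supremum for one cell exceeds $\lambda$ with probability at most $2e^{-2\lambda^2/b}$. Integrating, and summing over the $r$ cells, gives $\E\exp(Z_P(S)^2/b)\le3r$. There are at most $k$ pairs and they are independent, so
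\[
\Pr\Big[\sum_PZ_P(S)^2>bk\log(12r)\Big]\le4^{-k}.
\]
As $c\le k$, some outcome avoids this event for all $2^c$ sets $S$. For that outcome, the Cauchy--Schwarz inequality bounds \eqref{eq:resid} by
\[
2\sqrt{b\log(12r)}=2c\sqrt{\frac{2\log(12r)}{rc}}\le\frac{\eta\delta c}6,
\]
where we used $rc\ge K\log(1/\delta)/\delta^2$.

Given $y$, take $S=\{j:u_1(x^j,y)<F_y(t^j)-\delta/2\}$. The last bound shows that $|S|\le\eta c/3$. Together with Step 2, at least $(1/2-\eta)c$ of the allocations earn $v-\delta$ or more. So the uniform mixture has the required guarantee.
\end{proof}

\section{Positive Probability with General Weights}\label{sec:positive}
\begin{theorem}\label{thm:positive}
There are absolute constants $\alpha,C>0$ such that, whenever $n=m$, $w_1\le\alpha$ and $0\le\delta\le1/4$,
\[
\alpha\min\{1/\delta,\kappa\}\le c^*(1/2-\delta,0^+)\le C\min\{1/\delta,\kappa\}.
\]
Here $1/0=\infty$.
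\end{theorem}

In this section $n=m=1/2$. The definition of $\kappa$ gives $D_c<2/\kappa$ for all $c<\kappa$. As in \cite{source}, we treat heavy and light battlefields separately.

\subsection{The Lower Bound}
The lower bound follows at once from the next lemma.

\begin{lemma}
There is an absolute $\alpha>0$ such that, if $c\le\alpha\kappa$, then for any $c$ allocations some response holds each of them to at most $1/2-1/(6c)$.
\end{lemma}
\begin{proof}
Call the first $c$ battlefields heavy, and put $D=D_c\le2\alpha/c$. Their total weight is $h\le\sqrt c\,D\le2\alpha/\sqrt c$. The light battlefields have total weight $L=1-h$, and each weighs at most $D/\sqrt c$.

Against $x^j$, uniform bids in $[0,1]$ on the heavy battlefields earn $\sum_{i\le c}w_i(1-x_i^j)^+$ in expectation. Write this as $h/2+g_j$, where $|g_j|\le h/2$. Then $x^j$ spends at least $h/2-g_j$ on heavy battlefields, and so at most $L/2+g_j$ on light ones. By Lemma~\ref{lem:round}(i), fix heavy bids of cost at most $h/2$ that earn $h/2+g_j+e_j$, where the Euclidean norm of $e$ satisfies $\|e\|\le2\sqrt c\,D$.

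Let $\lambda$ be any distribution on $[c]$, and put $\theta=\sum_j\lambda_jg_j/L$. Then $|\theta|\le h/(2L)\le1/4$. On the light battlefields player 2 tosses a fair coin. He either copies an allocation drawn from $\lambda$, or bids uniformly in $[0,1-2\theta]$. This costs at most $L/2$. A copy matches or beats an independent draw from $\lambda$ with probability at least $(1+\|\lambda\|^2)/2$ on each battlefield. So against $\lambda$ he earns, on the light battlefields, at least
\[
\frac L2\Big(\frac{1+\|\lambda\|^2}2+1-\frac{1/2+\theta}{1-2\theta}\Big)\ge L\Big(\frac12-\theta-4\theta^2+\frac{\|\lambda\|^2}4\Big).
\]
Add the heavy battlefields and use $\|\lambda\|\ge1/\sqrt c$. For small $\alpha$ his total is at least
\[
\frac12+\frac{L\|\lambda\|^2}4-\frac{h^2}L-\|\lambda\|\|e\|\ \ge\ \frac12+\|\lambda\|^2\Big(\frac L4-\frac{4\alpha^2}L-4\alpha\Big)\ \ge\ \frac12+\frac1{5c}.
\]
Bids on battlefield $i$ can be restricted to $\{0,x_i^1,\dots,x_i^c\}$ without loss. So the payoff vectors of random light bids of cost at most $L/2$ form a polytope. By the minimax theorem, one choice of random light bids gives a total of at least $1/2+1/(5c)$ against every $x^j$. Rounding it by Lemma~\ref{lem:round}(ii) loses at most $K_0D\le2K_0\alpha/c\le1/(30c)$.
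\end{proof}

\subsection{The Upper Bound}
We first discretize the classical strategies with uniform marginals \cite{roberson}.

\begin{observation}\label{obs:split}
Consider at least two battlefields, of total weight $L$ and maximum weight $\omega$. For every $B>0$ and $N\ge1$ there are $N$ ways to spend $B$ on them with the following property. An opponent who spends at most $B'$ there wins on average at most $(1+1/N)(L+\omega)B'/(2B)$.
\end{observation}
\begin{proof}
Split the battlefields into two parts of weights $L_1,L_2\le(L+\omega)/2$. For $j\in[N]$, spend $jB/(N+1)$ on the first part and the rest on the second, with equal bids within each part. A bid $y_i$ in part $a$ matches or beats at most $(N+1)L_ay_i/B$ of these $N$ bids. Sum over $i$ with weights $w_i$.
\end{proof}

If $w_1\le\delta/2$, then $\lceil2/\delta\rceil$ such allocations over all battlefields guarantee an expected payoff of $1-(1+\delta/2)^2/2\ge1/2-\delta$. This is the bound for the expected payoff mentioned in the introduction. It also proves the upper bound of Theorem~\ref{thm:positive} when $1/\delta\le\kappa/4$, because then $w_1<2/\kappa\le\delta/2$.

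The next lemma covers the remaining case. It applies because $\kappa^{3/2}w_1\ge1$, so that $\kappa$ is large when $w_1$ is small.

\begin{lemma}
If $\kappa$ is large enough, there are $O(\kappa)$ allocations such that, against any response, one of them earns more than $1/2$.
\end{lemma}
\begin{proof}
Call the first $\kappa$ battlefields heavy, and put $D=D_\kappa$. Then $1/\kappa\le D\le\sqrt2D_{\kappa-1}\le3/\kappa$. As $\kappa\to\infty$, the heavy weight is $h\le\sqrt\kappa D=o(1)$, and each light weight is at most $D/\sqrt\kappa=o(D)$. Put $L=1-h$.

Our heavy bids will lie in $[0,1]$, so we may assume the same of player 2. For $\xi,y\in[0,1]^\kappa$ define
\[
A(\xi)=\sum_{i\le\kappa}w_i\xi_i-\frac h2,\qquad U_y(\xi)=\sum_{i\le\kappa}w_i\one[\xi_i>y_i],\qquad Z_y(\xi)=U_y(\xi)-\frac h2-A(\xi)+A(y).
\]
Let $\xi$ be uniform. Divide $[-4D,4D]$ into $1600$ \emph{buckets} of length $D/200$, and ignore those that $A(\xi)$ hits with probability zero. For a bucket $\beta$, let $\E_\beta$ denote expectation over two independent copies $\xi,\xi'$, each conditioned on $A\in\beta$.

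\begin{claim}\label{cl:bucket}
For every $y$, some bucket has $V_\beta:=\E_\beta\max\{Z_y(\xi),Z_y(\xi')\}\ge D/48$.
\end{claim}
\begin{proof}
Almost surely $Z=Z_y(\xi)=\sum_{i\le\kappa}w_i\big(1/2-((\xi_i-y_i)\bmod1)\big)$. Whatever $y$ is, this is a weighted sum of independent centered uniform variables. Thus $\E Z^2=D^2/12$ and $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $\E Z^+=\E|Z|/2\ge D/12$.

The event $\Omega=\{|A(\xi)|\le4D\}$ fails with probability at most $1/192$. By Cauchy--Schwarz, $\E[|Z|\one_{\Omega^c}]\le D/48$. Hence $\E[(Z^++Z)\one_\Omega]\ge D/24$, and some bucket has $\E_\beta Z^++\mu\ge D/24$, where $\mu=\E_\beta Z$.

By Jensen's inequality, $V_\beta\ge\mu+\E_\beta(Z-\mu)^+$. Since $Z^+\le(Z-\mu)^++\mu^+$, we get $D/24\le V_\beta+\mu^+\le V_\beta+V_\beta^+$.
\end{proof}

Let $N=K\kappa$ for a large absolute integer $K$. Write $\max\{U,U'\}=U+(U'-U)^+$ and apply \eqref{eq:rad}. The functions $(\xi,\xi')\mapsto\max\{U_y(\xi),U_y(\xi')\}$ then have $\mathcal R\le6h/\sqrt N\le6D/\sqrt K$. So in each bucket we can fix $N$ pairs $(\xi^j,\xi'^j)$ such that, for all $y$,
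\[
\frac1N\sum_j\max\{U_y(\xi^j),U_y(\xi'^j)\}\ge\E_\beta\max\{U_y(\xi),U_y(\xi')\}-\frac{12D}{\sqrt K}.
\]
Let $a$ be the right endpoint of the bucket. Complete both members of the $j$th pair by the $j$th light allocation of Observation~\ref{obs:split}, with $B=L/2-a$. This gives at most $3200N$ feasible allocations in all.

Given a response, take the bucket from Claim~\ref{cl:bucket} and the better member of each of its pairs. On the heavy battlefields these $N$ allocations earn on average at least
\[
\frac h2+a-A(y)+\frac D{48}-\frac D{200}-\frac{12D}{\sqrt K}.
\]
On the light battlefields player 2 spends at most $B'=L/2-A(y)$. Both $B$ and $B'$ are $1/2+o(1)$, and
\[
\frac{LB'}{2B}=\frac L2+(a-A(y))\Big(1+\frac aB\Big)=\frac L2+a-A(y)+o(D).
\]
Since $1/N\le D/K$, Observation~\ref{obs:split} shows that our allocations earn there on average at least $L/2-a+A(y)-D/K-o(D)$. The terms $a-A(y)$ cancel, and the total exceeds $1/2$ when $K$ and $\kappa$ are large.
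\end{proof}

\end{document}
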